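# FedZMG-SP: Zero Mean Gradients from Any Initialization and with Client-Specific Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedZMG removes the mean of every local gradient. Its convergence theorem requires the mean of the unknown optimum to be known in advance, and it certifies accuracy $\varepsilon$ only after order $1/\varepsilon$ communication rounds. This paper removes the first requirement, makes the number of rounds logarithmic in $1/\varepsilon$, and lets every client project out a different direction. Instead of discarding the removed component, a client describes it by a short list of scalars. From any starting point, the resulting method needs $O(\sqrt{L_\Phi/\mu}\,\log(1/\varepsilon))$ rounds, where $\mu$ is the strong convexity constant and $L_\Phi$ is the smoothness left after each client's own projection. This count depends on neither the full smoothness constant nor the number of clients, even when the removed directions span the whole space. With stochastic gradients, the last iterate has error $O(1/T)$ after $T$ samples per client, and no bound on the gradients is needed.

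**Index Terms.** Federated Learning, Zero Mean Gradients, communication complexity, acceleration, non-IID data.

## I. INTRODUCTION

In Federated Learning (FL), $K$ clients minimize a weighted average $F=\sum_kp_kF_k$ of their objectives by exchanging messages with a server [2]. A simple and common form of heterogeneity is a shift in the mean of a client's inputs. In a linear model, such a shift makes the local objective very steep in one direction, which forces small steps and many rounds.

Zantalis, Zervas and Koulouras [1] address shifts along the all-ones vector. Their algorithm, FedZMG, runs Federated Averaging (FedAvg) with every gradient multiplied by $\Phi=I-\frac1d\mathbf 1\mathbf 1^\top$. For $L$-smooth, $\mu$-strongly convex clients under full participation, the proof of their main theorem bounds the expected error after $T$ local steps by an initialization term plus

$$
O\!\left(\frac L\mu\cdot\frac{L\Gamma+(E-1)^2G^2+\sigma^2}{\mu T}\right).\tag{1}
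$$

Here $E$ is the number of local steps per round, $G^2$ bounds the second moment of the stochastic gradients, and $\Gamma=F^*-\sum_kp_kF_k^*$. The constant $\sigma^2$ is the variance of the aggregated projected gradient.

The proof assumes that $\mathbf 1^\top w_0=\mathbf 1^\top w^*$ [1, Lemma 1]. The analyzed iteration never changes $\mathbf 1^\top w$, so this assumption can be dropped only by changing the algorithm. The bound also pays for the full constant $L$, and it treats only one shift direction shared by all clients.

This paper introduces FedZMG with Slope Profiles (FedZMG-SP). Client $k$ may project out any unit vector $a_k$, and the choice $a_k=\mathbf 1/\sqrt d$ gives the setting of [1]. From any $w_0$, after $3R$ rounds and at most $T$ samples per client,

$$
\mathbb E F(u_R)-F^*\le 2\big(F(w_0)-F^*+\Gamma\big)\exp\!\Big(-\frac R{300}\sqrt{\frac\mu{L_\Phi}}\Big)+O\!\left(\frac{\sigma^2+\tau^2\log^4(2L/L_\Phi)}{\mu T}\right),
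$$

where $\tau^2$ measures the noise in the removed directions. There are three contributions.

1. The initialization condition and the bound $G$ are removed, and only the global objective has to be strongly convex.
2. The number of rounds is governed by $\sqrt{L_\Phi/\mu}$, with no factor depending on $L$ or $K$. Heterogeneity enters it only through a logarithm.
3. The projected variance $\sigma^2$ of (1) is retained, without the factor $L/\mu$.

Section II reviews earlier work, Section III describes the algorithm, and Section IV contains the proofs. Section V discusses sharpness and limitations, and Section VI concludes.

## II. BACKGROUND AND RELATED WORK

The zero-mean projection originates in Gradient Centralization [3]. GC-Fed [4] also applies it in FL, and its analysis likewise assumes that the optimum has no component in the removed direction. The proof in [1] adapts that of [5]. Sharper analyses of FedAvg are available [6], [7], [8], and they apply to FedZMG on its invariant hyperplane. They cannot give convergence to a point outside that hyperplane.

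Among methods without a projection, accelerated mini-batch SGD attains the optimal statistical rate in $O(\sqrt{L/\mu}\log(1/\varepsilon))$ rounds under arbitrary heterogeneity [9]. ProxSkip attains the same round count through local steps [10]. Under Hessian similarity, $L$ can be replaced by a bound on the differences between the client Hessians [11], [12]. Large client-specific shifts make both constants large.

The closest results concern objectives with one badly conditioned block of variables. Diakonikolas and Orecchia [13] obtain rates independent of the smoothness of that block, provided that it can be minimized exactly. Gladin, Alkousa and Gasnikov [14] handle a block of dimension $m$ by cutting planes, with $\tilde O(m\sqrt{L_\Phi/\mu})$ gradient evaluations in the present notation. Kovalev, Gasnikov and Malinovsky [15] separate the gradient counts of the two blocks, but the count for the bad block still grows as the square root of its condition number. In the present setting the bad block is $\operatorname{span}\{a_1,\dots,a_K\}$. Its dimension can be $K$, and it can be the whole space.

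Decomposable problems, in which each summand depends on only a few coordinates, are treated in [16], [17]. Here every $F_k$ depends on all coordinates, and its steep direction may interact with the others.

Several known ideas are used below:

- The outer iteration is Nesterov's acceleration [18], analyzed through approximate subgradients in the manner of Monteiro and Svaiter [19].
- Reusing the previous gradient goes back to Popov [20], and gradients taken at client-specific points are averaged in [12].
- Approximating a monotone function on a geometric ladder of values is standard in approximation schemes [21].
- Inequality (8) is a variant of the transportation formula [22], and geometrically growing batches appear in [23].

The new step is to show that a profile of constant relative accuracy, built on one line per client, preserves the accelerated rate without any inner communication loop.

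## III. PROPOSED ALGORITHM: FEDZMG-SP

### A. PROBLEM FORMULATION

The problem is

$$
\min_{w\in\mathbb R^d}F(w)=\sum_{k=1}^Kp_kF_k(w),\qquad p_k>0,\quad\sum_kp_k=1,
$$

with minimizer $w^*$ and optimal value $F^*$. Client $k$ has a unit vector $a_k$, known to the server, and the projector $\Phi_k=I-a_ka_k^\top$. The *projected smoothness* is a number $L_\Phi\in[\mu,L]$ such that, for all $k$ and $x$,

$$
F_k(x+h)\le F_k(x)+\langle\nabla F_k(x),h\rangle+\frac{L_\Phi}2\|h\|^2\qquad\text{whenever }h\perp a_k.\tag{2}
$$

The value $L_\Phi=L$ is always admissible, so (2) adds no hypothesis to those of [1].

For example, consider a linear model whose loss has second derivative in $[0,1]$, with a ridge penalty $\frac\mu2\|w\|^2$. If the inputs of client $k$ have mean $\bar x_k$ and covariance $C_k$, then
$$\nabla^2F_k\preceq C_k+\bar x_k\bar x_k^\top+\mu I.$$
Taking $a_k$ parallel to $\bar x_k$ gives $L_\Phi\le\mu+\max_k\|C_k\|$, however large and different the means are.

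A *round* consists of one message from the server to each client and one reply. All clients participate.

### B. ALGORITHM DESCRIPTION

The parameters are

$$
\Lambda=10^4L_\Phi,\quad \alpha=\sqrt{\frac{\mu}{2\Lambda+\mu}},\quad \gamma=\Big(1+\frac\alpha2\Big)^{-1/2},\quad N=\Big\lceil2\log_2\frac{2L}{L_\Phi}\Big\rceil,\quad n=300N^2 .
$$

Given an iteration count $R$ and a sample budget $T$, iteration $r=0,\dots,R-1$ uses the batch size

$$
B_r=\Big\lceil\frac{T(1-\gamma)}{6n}\,\gamma^{R-1-r}\Big\rceil .
$$

The server keeps two models $u,v$, both initially equal to $w_0$. From the gradient estimates $\hat g_k^-$ of the previous iteration, initially zero, it retains

$$
\hat q=\sum_kp_k\Phi_k\hat g_k^-,\qquad \hat s_k=\langle a_k,\hat g_k^-\rangle .
$$

An iteration has three phases of one round each.

#### 1) PHASE I: INITIALIZATION

The server broadcasts $z=(u+\alpha v)/(1+\alpha)$. Put $h_k(t)=F_k(z+ta_k)$. A *probe* at $t$ is the estimate of $h_k'(t)$ obtained by averaging $B_r$ fresh samples of $\langle a_k,\nabla F_k(z+ta_k,\xi)\rangle$.

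Each client returns its probe $y_k^{\rm mid}$ at $t=0$. The server sets

$$
W=\frac1\Lambda\Big\|\hat q+\sum_kp_ky_k^{\rm mid}a_k\Big\|,\qquad \rho=2^{-N}LW .
$$

#### 2) PHASE II: LOCAL SLOPE PROFILE

Client $k$ receives $W$ and $\hat s_k$ and proceeds as follows. The index $k$ is omitted from the knots.

1. It probes at $-W$ and clips the result to $[y^{\rm mid}-LW,\,y^{\rm mid}]$, obtaining $y^{\rm lo}$. It probes at $W$ and clips the result to $[y^{\rm mid},\,y^{\rm mid}+LW]$, obtaining $y^{\rm hi}$. It records $(-W,y^{\rm lo})$, $(0,y^{\rm mid})$ and $(W,y^{\rm hi})$.
2. It forms the *ladder* $\{\hat s_k\pm\rho\,(1.01)^i:i=0,1,\dots\}$.
3. For each ladder value $y\in(y^{\rm mid},y^{\rm hi})$, it performs $N$ bisection steps on $[0,W]$. A step probes the midpoint and keeps the right half if the probe is at most $y$, and the left half otherwise. The pair $(x,y)$ is recorded, where $x$ is the final left endpoint. Ladder values in $(y^{\rm lo},y^{\rm mid})$ are treated in the same way on $[-W,0]$.
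4. It sorts the recorded abscissae and ordinates separately, and uploads the resulting knots $(x_0,y_0),\dots,(x_J,y_J)$.

The polygon through the knots is monotone, and $(0,y^{\rm mid})$ is still a knot after sorting. Extended horizontally outside $[-W,W]$, the polygon is the graph of the subdifferential of a convex piecewise quadratic function $\hat h_k$.

#### 3) PHASE III: SERVER AGGREGATION

The server solves the convex quadratic program

$$
\delta=\arg\min_{\delta'\in\mathbb R^d}\Big\{\langle\hat q,\delta'\rangle+\sum_kp_k\hat h_k(\langle a_k,\delta'\rangle)+\frac\Lambda2\|\delta'\|^2\Big\}.
$$

The zero-mean gradients thus enter explicitly, and the removed components implicitly. With $t_k=\langle a_k,\delta\rangle$, there are $\tilde s_k\in\partial\hat h_k(t_k)$ such that

$$
\hat q+\sum_kp_k\tilde s_ka_k+\Lambda\delta=0.\tag{3}
$$

The objective is $\Lambda$-strongly convex and has a subgradient of norm $\Lambda W$ at the origin. Hence $|t_k|\le\|\delta\|\le W$, and $(t_k,\tilde s_k)$ lies on the polygon of client $k$:

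$$
(t_k,\tilde s_k)=(1-\theta)(x_j,y_j)+\theta(x_{j+1},y_{j+1})
$$

for some $j$ and $\theta\in[0,1]$, which depend on $k$. The server sends $(j,\theta)$. Using $nB_r$ fresh samples at each of the two points, the client returns the mini-batch estimate $\hat g_k$ of

$$
g_k=(1-\theta)\nabla F_k(z+x_ja_k)+\theta\,\nabla F_k(z+x_{j+1}a_k).\tag{4}
$$

With $\hat g=\sum_kp_k\hat g_k$, the new models are

$$
u^+=z+\delta,\qquad v^+=(1-\alpha)v+\alpha u^+-\frac{2\alpha}\mu\,\hat g .\tag{5}
$$

The output $u_R$ is the model $u$ after $R$ iterations.

## IV. THEORETICAL ANALYSIS

### A. GEOMETRIC PROPERTIES OF THE PROJECTION

Let $F_k$ be convex and satisfy (2). Its Fenchel–Young gap is

$$
\mathcal D_k(x,g)=F_k(x)-\langle g,x\rangle-\inf_w\{F_k(w)-\langle g,w\rangle\}\ \ge0 .
$$

Applying (2) with $h=-\Phi_k(\nabla F_k(x)-g)/L_\Phi$ gives

$$
\|\Phi_k(\nabla F_k(x)-g)\|^2\le2L_\Phi\,\mathcal D_k(x,g).\tag{6}
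$$

From (2), (6) and Young's inequality,

$$
\mathcal D_k(x+h,g)\le2\mathcal D_k(x,g)+L_\Phi\|h\|^2\qquad\text{for }h\perp a_k.\tag{7}
$$

Finally, although $g_k$ is computed on the client's own line, it is an approximate subgradient at the common point $u^+$:

$$
\mathcal D_k(u^+,g_k)\le\theta(1-\theta)(x_{j+1}-x_j)\big(h_k'(x_{j+1})-h_k'(x_j)\big)+\frac{L_\Phi}2\|\delta\|^2.\tag{8}
$$

To prove this, let $U$ equal $z+x_ja_k$ with probability $1-\theta$ and $z+x_{j+1}a_k$ otherwise. Then $g_k=\mathbb E\nabla F_k(U)$ and $u^+=\mathbb EU+\Phi_k\delta$. Averaging the two tangent planes gives

$$
\inf_w\{F_k(w)-\langle g_k,w\rangle\}\ge\mathbb E\big[F_k(U)-\langle\nabla F_k(U),U\rangle\big].
$$

Jensen's inequality and (2) give

$$
F_k(u^+)\le\mathbb EF_k(U+\Phi_k\delta)\le\mathbb EF_k(U)+\langle g_k,\Phi_k\delta\rangle+\tfrac{L_\Phi}2\|\delta\|^2.
$$

Therefore $\mathcal D_k(u^+,g_k)\le\mathbb E\langle\nabla F_k(U),U-\mathbb EU\rangle+\frac{L_\Phi}2\|\delta\|^2$, which is (8).

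### B. CONVERGENCE ANALYSIS OF FEDZMG-SP

#### 1) NOTATION

One iteration is fixed. The superscripts $-$ and $+$ refer to the preceding and following iterations, and $g_k^-=0$ in the first iteration. Put $g=\sum_kp_kg_k$ and $s_k=\langle a_k,g_k\rangle$. The gaps of the new and old gradients at the new point are

$$
c_k=\mathcal D_k(u^+,g_k),\qquad b_k=\mathcal D_k(u^+,g_k^-),\qquad c=\sum_kp_kc_k,\qquad b=\sum_kp_kb_k .
$$

Accordingly, $c^-=\sum_kp_k\mathcal D_k(u,g_k^-)$, including in the first iteration. Define also

$$
X=\Lambda\|\delta\|^2,\qquad Y=\frac{\|g\|^2}\Lambda,\qquad Z=\frac{\|g+\Lambda\delta\|^2}\Lambda,
$$

so that

$$
2\langle g,\delta\rangle=Z-X-Y,\qquad Y\le2X+2Z.\tag{9}
$$

Let $e_k$ be the maximum of $|\hat s_k-s_k^-|$ and the absolute errors of all probes of client $k$ in this iteration. Put

$$
e^2=\sum_kp_ke_k^2,\quad \zeta=\hat q-\sum_kp_k\Phi_kg_k^-,\quad \omega=\Big\|\sum_kp_ka_ka_k^\top\Big\|_{\rm op},\quad \mathcal N=\frac{\omega e^2+\|\zeta\|^2}\Lambda .
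$$

Note that $\max_kp_k\le\omega\le1$ and $\alpha\le0.01$. The symbol $\mathbb E'$ denotes expectation over the samples of Phase III, conditional on everything earlier. All quantities defined in this subsection are fixed under $\mathbb E'$.

#### 2) ASSUMPTIONS

- **Assumption 1.** Every $F_k$ is $L$-smooth and satisfies (2).
- **Assumption 2.** Every $F_k$ is convex, $F_k^*=\inf F_k$ is finite, and $F$ is $\mu$-strongly convex.
- **Assumption 3.** Samples are independent, and stochastic gradients are unbiased. At every $w$, the noise $\chi=\nabla F_k(w,\xi)-\nabla F_k(w)$ satisfies $\mathbb E\|\Phi_k\chi\|^2\le\sigma_k^2$ and $\mathbb E\langle a_k,\chi\rangle^2\le\tau_k^2$.

The aggregated noise constants are

$$
\sigma^2=\sum_kp_k^2\sigma_k^2,\qquad \tau^2=\omega\sum_kp_k\tau_k^2,\qquad S^2=\sigma^2+n^2\tau^2 .
$$

For $a_k=\mathbf 1/\sqrt d$, the constant $\sigma^2$ is the reduced variance of [1, Lemma 2]. By induction, all iterates have finite second moments, so the expectations below are finite.

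#### 3) KEY LEMMAS AND PROOFS

**Lemma 1 (Size and accuracy of a profile).** *A profile has at most $300N$ knots and uses fewer than $n$ probes. Moreover, $|s_k-\tilde s_k|\le e_k+\rho$ and*

$$
c_k\le\frac{b_k}{50}+L_\Phi\|\delta\|^2+5(e_k+\rho)|t_k| .
$$

*Proof.* If $W=0$, then $\delta=0$, the three knots coincide, and all claims are immediate. Let $W>0$.

*Size.* The interval $[y^{\rm lo},y^{\rm hi}]$ has length at most $2^{N+1}\rho$. If it contains $i\ge1$ ladder values on one side of $\hat s_k$, then $1.01^{i-1}-1\le2^{N+1}$, so $i\le1+70(N+2)$. Hence there are at most $140N+282$ bisections. Since $N\ge2$, the number of knots is at most $140N+285\le300N$, and the number of probes is at most $3+N(140N+282)<n$.

*Accuracy of the knots.* The function $h_k'$ is nondecreasing and $L$-Lipschitz. The value $y^{\rm hi}$ is the median of three numbers within $e_k$ of $h_k'(0)$, $h_k'(W)$ and $h_k'(0)+LW$, respectively. It is therefore within $e_k$ of $h_k'(W)$. The same argument applies to $y^{\rm lo}$.

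A bisection for $y$ ends with an interval $[x,x+2^{-N}W]$ satisfying $h_k'(x)\le y+e_k$ and $h_k'(x+2^{-N}W)\ge y-e_k$. Thus $|h_k'(x)-y|\le e_k+\rho$. Sorting two lists does not increase their largest entrywise difference, and $h_k'$ preserves order. Consequently

$$
|h_k'(x_i)-y_i|\le e_k+\rho\quad\text{for every knot}.\tag{10}
$$

Averaging (10) over the knots $j$ and $j+1$ gives $|s_k-\tilde s_k|\le e_k+\rho$.

*The gap.* Put $\eta=\theta(1-\theta)(x_{j+1}-x_j)$. Since $0$ is one of the abscissae, it does not lie strictly between $x_j$ and $x_{j+1}$. Hence

$$
\eta\le\min\{t_k-x_j,\ x_{j+1}-t_k\}\le|t_k| .
$$

Let $H$ be the distance from $\hat s_k$ to $[y_j,y_{j+1}]$. No ladder value lies strictly between $y_j$ and $y_{j+1}$, so

$$
y_{j+1}-y_j\le2\rho+H/100.\tag{11}
$$

The function $\varphi(t)=\mathcal D_k(z+ta_k,g_k^-)$ is convex and nonnegative, with derivative $h_k'(t)-s_k^-$. It satisfies

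$$
\eta\,(H-2e_k-\rho)\le\varphi(t_k).\tag{12}
$$

This is trivial unless $H>2e_k+\rho$, in which case there are two possibilities. If $y_j>\hat s_k$, then (10) gives $\varphi'(x_j)\ge H-2e_k-\rho$, and (12) follows from $\varphi(t_k)\ge\varphi'(x_j)(t_k-x_j)$. If $y_{j+1}<\hat s_k$, the tangent at $x_{j+1}$ is used in the same way.

Combining (10), (11) and (12),

$$
\eta\big(h_k'(x_{j+1})-h_k'(x_j)\big)\le\eta\Big(2e_k+4\rho+\frac H{100}\Big)\le\frac{\varphi(t_k)}{100}+5(e_k+\rho)|t_k| .
$$

Since $z+t_ka_k=u^+-\Phi_k\delta$, inequality (7) gives $\varphi(t_k)\le2b_k+L_\Phi\|\delta\|^2$. Substitution in (8) completes the proof. ∎

**Lemma 2 (Bounding the step error).** *For every outcome of the samples,*

$$
c+Z\le\frac b{40}+\frac X{16}+520\,\mathcal N .
$$

*Proof.* First, $\rho$ is bounded. The numbers $x_j$ and $x_{j+1}$ do not have opposite signs, so $|s_k-h_k'(0)|\le L|t_k|$. With Lemma 1, this gives $|y_k^{\rm mid}-\tilde s_k|\le L|t_k|+2e_k+\rho$. Subtracting (3) from the vector that defines $W$ yields

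$$
\Lambda W\le(\Lambda+L)\|\delta\|+2e+\rho .
$$

The choice of $N$ gives $\rho\le\frac{L_\Phi^2}{4L\Lambda}\,\Lambda W$. Hence $\rho\le\frac12L_\Phi\|\delta\|+\frac12e+\frac14\rho$, and so $\rho\le L_\Phi\|\delta\|+e$.

Put $\beta=2\sqrt\omega\,e+L_\Phi\|\delta\|$. Then $\omega\sum_kp_k(e_k+\rho)^2\le\beta^2$. For every vector $x$, one has $\sum_kp_k\langle a_k,x\rangle^2\le\omega\|x\|^2$. The Cauchy–Schwarz inequality therefore gives

$$
\sum_kp_k(e_k+\rho)|t_k|\le\beta\|\delta\|,\qquad \Big\|\sum_kp_k(s_k-\tilde s_k)a_k\Big\|\le\beta .
$$

Summing Lemma 1 with weights $p_k$,

$$
c\le0.02\,b+6L_\Phi\|\delta\|^2+10\sqrt{\mathcal NX}\le0.02\,b+0.051X+500\,\mathcal N.\tag{13}
$$

Next, (3) gives

$$
g+\Lambda\delta=\sum_kp_k(s_k-\tilde s_k)a_k+\sum_kp_k\Phi_k(g_k-g_k^-)-\zeta .
$$

Two applications of (6) at $u^+$ give $\|\Phi_k(g_k-g_k^-)\|^2\le4L_\Phi(b_k+c_k)$. Thus

$$
\|g+\Lambda\delta\|\le2\sqrt\omega\,e+L_\Phi\|\delta\|+2\sqrt{L_\Phi(b+c)}+\|\zeta\| .
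$$

Squaring and dividing by $\Lambda$ gives $Z\le16\,\mathcal N+4\cdot10^{-8}X+0.0016\,(b+c)$. Together with (13), this proves the lemma. ∎

Progress is measured by

$$
P=F(u)-F^*+\frac\mu4\|v-w^*\|^2 .
$$

**Lemma 3 (One-step progress).** *With $\mathcal V=\mathbb E'\|\hat g-g\|^2/\Lambda$,*

$$
\mathbb E'P^+\le(1-\alpha)P-0.49X+\frac Z2+2c+\frac{\mathcal V}2 .
$$

*Proof.* The definition of $c$ gives $F(x)\ge F(u^+)+\langle g,x-u^+\rangle-c$ for all $x$. Taking $x=(w+u^+)/2$ and using strong convexity,

$$
F(w)\ge F(u^+)+\langle g,w-u^+\rangle+\frac\mu4\|w-u^+\|^2-2c .
$$

The cases $w=u$ and $w=w^*$ are combined with weights $1-\alpha$ and $\alpha$:

$$
F(u^+)-F^*\le(1-\alpha)(F(u)-F^*)+\langle g,u^+-(1-\alpha)u-\alpha w^*\rangle-\frac{\alpha\mu}4\|u^+-w^*\|^2+2c .
$$

By (5), unbiasedness, and convexity of the squared norm,

$$
\begin{aligned}
\frac\mu4\mathbb E'\|v^+-w^*\|^2\le{}&\frac{(1-\alpha)\mu}4\|v-w^*\|^2+\frac{\alpha\mu}4\|u^+-w^*\|^2\\
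&-\alpha\langle g,(1-\alpha)v+\alpha u^+-w^*\rangle+\frac{\alpha^2\Lambda}\mu(Y+\mathcal V).
\end{aligned}
$$

The two inner product terms add up to $(1-\alpha^2)\langle g,\delta\rangle$, and $\alpha^2\Lambda/\mu=(1-\alpha^2)/2$. By (9), the sum of the two inequalities is

$$
\mathbb E'P^+\le(1-\alpha)P+\frac{1-\alpha^2}2(Z-X+\mathcal V)+2c .
$$

The claim follows from $\alpha\le0.01$. ∎

It remains to control $b$, the cost of using the previous gradients. This cost need not be small in a single iteration, but most of it telescopes. Put

$$
m=z-u=\frac\alpha{1+\alpha}(v-u),\qquad Q=c^-+\frac{Y^-}2-\langle g^-,m\rangle .
$$

**Lemma 4 (Bounding staleness).** *In every iteration,*

$$
-\tfrac32P\le Q\le c^-+Y^-+\tfrac32P,\tag{14}
$$

$$
\mathbb E'Q^+-Q\le-b+2c+4X+5Z+3\alpha^2P.\tag{15}
$$

*Proof.* By Cauchy–Schwarz and strong convexity,

$$
\Lambda\|m\|^2\le\frac\mu2\|v-u\|^2\le\frac{3\mu}2\Big(\frac12\|v-w^*\|^2+\|u-w^*\|^2\Big)\le3P .
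$$

Hence $|\langle g^-,m\rangle|\le Y^-/2+3P/2$, which proves (14).

The definition of $\mathcal D_k$ gives the identity

$$
b_k+\mathcal D_k(u,g_k)=c_k+\mathcal D_k(u,g_k^-)+\langle g_k-g_k^-,u^+-u\rangle .
$$

Since $u^+-u=m+\delta$, it follows that $b\le c+c^-+\langle g-g^-,m+\delta\rangle$. By (9) and Young's inequality, $\langle g-g^-,\delta\rangle\le\frac12(Z-Y+Y^-)$. Therefore

$$
b+Q^+-Q\le2c+\frac Z2+\langle g,m-m^+\rangle .
$$

From (5) and $v-z=m/\alpha$,

$$
m-m^+=\frac{2\alpha}{1+\alpha}\,m+\frac{\alpha(1-\alpha)}{1+\alpha}\,\delta+\frac{1-\alpha}{\Lambda}\,\hat g .
$$

Take the inner product with $g$ and apply $\mathbb E'$. The first term contributes at most $Y+\alpha^2\Lambda\|m\|^2\le Y+3\alpha^2P$. The second contributes at most $Z/2$, by (9), and the third at most $Y$. Using $Y\le2X+2Z$ gives (15). ∎

**Lemma 5 (Bounding variance).** *Let $B_{-1}$ be given by the same formula as $B_r$. In iteration $r$, both $\mathbb E\mathcal N$ and $\mathcal V$ are at most $S^2/(\Lambda nB_{r-1})$.*

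*Proof.* The batch sizes are nondecreasing. Conditionally on the past, each of the fewer than $n$ probes has mean squared error at most $\tau_k^2/B_r$. The estimate $\hat s_k$ has mean squared error at most $\tau_k^2/(nB_{r-1})$. Bounding a maximum of squares by their sum gives $\mathbb Ee_k^2\le n\tau_k^2/B_{r-1}$.

The Phase III errors of different clients are conditionally independent and centered. Hence

$$
\mathbb E\|\zeta\|^2\le\frac{\sigma^2}{nB_{r-1}},\qquad \Lambda\mathcal V\le\frac{\sum_kp_k^2(\sigma_k^2+\tau_k^2)}{nB_r}\le\frac{\sigma^2+\tau^2}{nB_r},
$$

where $p_k\le\omega$ was used. For $r=0$, both $\zeta$ and $\hat s_k-s_k^-$ vanish, so these bounds still hold. Both claims follow. ∎

#### 4) THE MAIN THEOREM

**Theorem 1 (Convergence of FedZMG-SP).** *Let Assumptions 1–3 hold for arbitrary unit vectors $a_1,\dots,a_K$. Let $w_0\in\mathbb R^d$ be arbitrary, and put $\Delta=F(w_0)-F^*$ and $\Gamma=F^*-\sum_kp_kF_k^*$. For all $R\ge1$ and $T\ge6nR$,*

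$$
\boxed{\ \mathbb EF(u_R)-F^*\le2(\Delta+\Gamma)\exp\!\Big(-\frac R{300}\sqrt{\frac\mu{L_\Phi}}\Big)+C\,\frac{\sigma^2+n^2\tau^2}{\mu T}\ }\tag{16}
$$

*where $C$ is an absolute constant and $n=O(\log^2(2L/L_\Phi))$. The algorithm uses $3R$ rounds and at most $T$ stochastic gradients per client. In each iteration, a client downloads one vector, uploads one vector, and exchanges $O(\log(2L/L_\Phi))$ further scalars.*

*Proof.* The message sizes follow from Lemma 1. Iteration $r$ uses at most $3nB_r$ samples per client, and $3n\sum_rB_r\le3nR+T/2\le T$.

Let $\Psi=P+Q/16$. By (14), $\Psi\ge0.9P$. Lemma 3 and (15) give

$$
\mathbb E'\Psi^+-\Psi\le-\Big(\alpha-\frac{3\alpha^2}{16}\Big)P-0.24X-\frac b{16}+2.125\,(c+Z)+\frac{\mathcal V}2 .
$$

The upper bound in (14), applied to $Q^+$, gives $\Psi^+\le\frac{35}{32}P^++\frac1{16}(c+Y)$. With Lemma 3 and (9),

$$
\mathbb E'\Psi^+\le1.1P+2.25\,(c+Z)+\frac X8+\mathcal V .
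$$

Adding $\alpha/2$ times this inequality to the previous one, and using $\alpha\le0.01$, yields

$$
\Big(1+\frac\alpha2\Big)\mathbb E'\Psi^+-\Psi\le-\frac X5-\frac b{16}+2.5\,(c+Z)+\mathcal V\le1300\,\mathcal N+\mathcal V .
$$

The last step is Lemma 2. By Lemma 5,

$$
\mathbb E\Psi_{r+1}\le\gamma^2\Big(\mathbb E\Psi_r+\frac{1301\,S^2}{\Lambda nB_{r-1}}\Big).
$$

Since $nB_{r-1}\ge T(1-\gamma)\gamma^{R-r}/6$, unrolling the recursion gives

$$
\mathbb E\Psi_R\le\gamma^{2R}\Psi_0+\frac{7806\,S^2}{\Lambda T(1-\gamma)^2}.
$$

Here $1-\gamma\ge\alpha/5$ and $\Lambda\alpha^2\ge\mu/3$, so the second term is $O(S^2/(\mu T))$. Moreover, $\alpha\ge\frac1{142}\sqrt{\mu/L_\Phi}$, which gives $\gamma^2\le\exp\big(-\frac1{300}\sqrt{\mu/L_\Phi}\big)$.

Finally, $P_0\le\frac32\Delta$ and $Q_0=\sum_kp_k\mathcal D_k(w_0,0)=\Delta+\Gamma$. Hence $\Psi_0\le1.6(\Delta+\Gamma)$. The bound (16) follows from $F(u_R)-F^*\le\Psi_R/0.9$. ∎

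When all clients share one direction, as in [1], their probes can be pooled.

**Corollary 1 (Common direction).** *If all $a_k$ are equal, then (16) can be achieved with $\Gamma$ replaced by $0$ and $\tau^2$ replaced by $\sum_kp_k^2\tau_k^2$. An iteration then takes $N+3$ rounds, and still carries only one vector in each direction.*

*Proof.* Apply Theorem 1 to a single virtual client with objective $F$ and stochastic gradient $\sum_kp_k\nabla F_k(\cdot,\xi_k)$, simulated by the server. The probe at $0$, the probes at $\pm W$, and the final gradient take one round each. The bisections run in parallel and take $N$ rounds. ∎

#### 5) DISCUSSION

For $\varepsilon\le\Delta$, Theorem 1 gives expected error at most $\varepsilon$ with

$$
R=O\Big(\sqrt{\frac{L_\Phi}\mu}\,\log\frac{4(\Delta+\Gamma)}\varepsilon\Big),\qquad T=O\Big(nR+\frac{\sigma^2+n^2\tau^2}{\mu\varepsilon}\Big).
$$

Compared with (1), the factor $L/\mu$ and the term $(E-1)^2G^2$ have disappeared, and the effect of $\Gamma$ decays geometrically. The new term $\tau^2$ is the cost of estimating the component that [1] takes as known. Taking $R=\lfloor T/(6n)\rfloor$ gives an $O(1/T)$ rate from every starting point.

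## V. DISCUSSION

### A. ANALYZING THE RESULTS

A distributed method started at the origin is *zero-respecting* if its query points and output use only coordinates that have appeared in a gradient already computed by, or communicated to, the party concerned. This class is used for lower bounds in [7], [9]. It contains FedAvg and accelerated mini-batch SGD, as well as the methods of [10], [11], [12] with gradient-based local solvers. FedZMG-SP leaves this class by using the vectors $a_k$, and the gain can be exponential.

**Proposition 1 (Separation).** *For every $K\ge2$, there are a noiseless instance and an accuracy for which FedZMG-SP needs $O(\log K)$ rounds, while every zero-respecting method needs at least $K$ rounds, regardless of its local computation.*

*Proof.* The instance is the classical chain [18], with one link per client. Let $d=K$ and $p_k=1/K$. With the convention $w[0]=1$, put

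$$
F_k(w)=\mu K^3\big(w[k]-w[k-1]\big)^2+\frac\mu2\|w\|^2 .
$$

The first term varies along a single direction, which is taken as $a_k$. Then $L_\Phi=\mu$, and $\Delta+\Gamma\le F(0)=\mu K^2$. By (16), accuracy $\mu K/4$ is reached once $R\ge300\ln(8K)$.

Only client $k$ can introduce coordinate $k$, and only after coordinate $k-1$ is available to it. After fewer than $K$ rounds, a zero-respecting output therefore has $w[K]=0$. The $K$ differences $w[k]-w[k-1]$ then sum to $-1$, so Cauchy–Schwarz gives $F(w)\ge\mu K$. Since $F^*\le F(\mathbf 1)=\mu K/2$, the error is at least $\mu K/2$. ∎

The factor $\sqrt{L_\Phi/\mu}\log(1/\varepsilon)$ matches the high-dimensional communication lower bound of Arjevani and Shamir [24], within their class of algorithms. Their instances can be placed in $a^\perp$ for a common direction $a$, with $\frac\mu2\langle a,w\rangle^2$ added. The profiles then carry no information about the instance.

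For the noise terms, take $F_k(w)=\frac\mu2\|w-w_k^*\|^2$ with Gaussian gradient noise. Minimizing $F$ is then Gaussian mean estimation, with minimax error $\sum_kp_k^2(\sigma_k^2+\tau_k^2)/(2\mu T)$. The $\sigma^2$ term in (16) is therefore optimal up to a constant, and dependence on the $\tau_k$ is unavoidable.

For equal weights, the $\tau^2$ term exceeds this lower bound by a factor of order $n^2K\omega$. The quantity $K\omega$ equals one for orthogonal directions, and Corollary 1 removes it for a common direction.

### B. LIMITATIONS AND FUTURE WORK

Theorem 1 concerns a modified algorithm. Clients use probes and mini-batches in place of local SGD trajectories. The server must know the constants and the directions, see the individual profiles, and solve a quadratic program. The numerical constants have not been optimized, and no experiments are reported.

As in the theorem of [1], participation is full and each projector removes one dimension. Client sampling and layer-wise projectors of higher corank are not covered. It also remains open whether the factor $n^2K\omega$ can be removed at the same number of rounds.

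## VI. CONCLUSION

Zero mean gradients can be used without knowing the mean of the optimum and without a shift direction shared by all clients. A logarithmic number of extra scalars per iteration gives last-iterate convergence from any initialization. The number of rounds is set by the smoothness that remains after each client's own projection.
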